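\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Mixtures of Generalized Hyperbolic Distributions Can Be Learned from $O(p^2)$ Observations in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A mixture of any fixed number $G$ of generalized hyperbolic distributions on $\R^p$, with shape parameters in a compact set, is shown to be learnable to any fixed accuracy in total variation from $O(p^2)$ observations. The running time is polynomial in $p$, with a degree that does not depend on $G$. Locations, scale matrices and mixing proportions are arbitrary, no separation is assumed, and the order $p^2$ is optimal. For Gaussian mixtures, in contrast, the statistical query complexity is known to be $p^{\Omega(G)}$. The result includes multivariate $t$ mixtures, tolerates a small constant fraction of contamination, and gives nearly Bayes-optimal clustering in high dimensions. The learning guarantee extends to joint generalized hyperbolic components, for which $O(p)$ observations suffice when the parameters are bounded.
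\end{abstract}

\section{Introduction}
In model-based clustering, each group in a data set is represented by one component of a finite mixture. Because real groups are often skewed or heavy-tailed, Gaussian components are commonly replaced by multivariate $t$ distributions (Peel and McLachlan, 2000) or by generalized hyperbolic distributions (GHDs; Browne and McNicholas, 2015). For high-dimensional data, Tang, Browne and McNicholas (2017) combine the GHD with the cluster-specific subspaces of Bouveyron et al.\ (2007) to obtain the joint generalized hyperbolic distribution (JGHD). These models are fitted by local algorithms, and their suitability for a large dimension $p$ is judged by counting parameters. This leaves open whether any efficient procedure can fit them from a sample whose size is proportional to that count.

For Gaussian mixtures with $G$ components, the evidence is that none can. About $Gp^2$ observations suffice when computation is free (Ashtiani et al., 2020). However, the polynomial-time algorithms of Moitra and Valiant (2010), Belkin and Sinha (2010) and Bakshi et al.\ (2022) need a power of $p$ that grows with $G$, and Diakonikolas et al.\ (2017) prove that this is unavoidable for statistical query algorithms. An exponent free of $G$ is available under additional structure. Doss et al.\ (2023) and He and Cheng (2026) treat Gaussian components with identity covariance. Kalavasis et al.\ (2026) treat spherical location mixtures whose characteristic functions decay slowly. The closest work is that of Anderson et al.\ (2024), who cluster well-separated Gaussian components that have arbitrary covariances but mean zero.

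One might expect the more flexible GHD to be harder still. We show that, as far as the dimension is concerned, it is easier. Mixtures of GHDs and JGHDs with arbitrary locations and scale matrices can be learned from $O(p^2)$ observations, in time polynomial in $p$ with an absolute exponent (Theorem~\ref{t:main}). To our knowledge, no polynomial guarantee was previously available for these mixtures without separation. For GHD components, the fitted mixture also classifies almost as well as the Bayes rule (Theorem~\ref{t:cluster}). The order $p^2$ is necessary, and the subspace structure of a JGHD with bounded parameters lowers it to $p$ (Section~\ref{s:special}). These results concern the dependence on $p$. The constants, which depend on $G$ and on the accuracy, are very large and have not been optimized.

\section{Learning a Mixture of GHDs in High Dimensions}
\subsection{The Obstacle for Gaussian Mixtures}
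Suppose that a projection $u'X$ is $N(a_g,1+d_g)$ in component $g$. Its fourth Hermite moment is
\[
\E\{(u'X)^4-6(u'X)^2+3\}=\sum_g\pi_g\,(a_g^4+6a_g^2d_g+3d_g^2).
\]
The terms can cancel. In the ``parallel pancakes'' of Diakonikolas et al.\ (2017), such cancellation hides one informative direction from the first $\Omega(G)$ moments. If every $a_g$ is zero, the moment is a sum of squares, which is the starting point of Anderson et al.\ (2024).

A GHD is Gaussian given a random scale $T$. In high dimensions $\|X\|^2/p$ nearly reveals $T$, so we can select observations by scale and divide them by $\sqrt T$. Given $T=t$, the number $d_g$ is unchanged, but $a_g$ is replaced by $(a_g+tb_g)/\sqrt t$, where $b_g$ is the skewness. The $g$th term is then negative on only a few intervals of $\log t$, each of bounded length. Among $6G+1$ ranges of $\|X\|$, one is therefore free of cancellation, and fourth moments suffice for every $G$.

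Reweighting by the norm was used by Brubaker and Vempala (2008) and Tan and Vershynin (2018), although not to condition on a latent scale. Our overall scheme, which either splits the mixture or lists candidate parameters, follows Moitra and Valiant (2010) and Bakshi et al.\ (2022).

\subsection{A Family Containing the GHD and the JGHD}
The generalized inverse Gaussian (GIG) law with parameter $(\lambda,\psi,\chi)$ has density proportional to $t^{\lambda-1}\exp\{-(\psi t+\chi/t)/2\}$ on $(0,\infty)$. We admit every triple for which this function is integrable, including the gamma and inverse gamma cases. Fix a compact set $\mathcal K$ of such triples, an integer $q\ge0$ and a number $B\ge1$.

\begin{Definition}\label{d:comp}
A \emph{component} is the law of
\begin{equation}\label{e:model}
X=\mu+W\beta+\Lambda S+\sqrt W\,\Sigma^{1/2}Z,
\end{equation}
where $Z\sim N(0,I_p)$, $W$ and $S_1,\dots,S_q$ are independent, and:
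\begin{enumerate}
\item $W$ is GIG with parameter in $\mathcal K$.
\item $S_j$ is the univariate generalized hyperbolic variable $a_jW_j+\sqrt{W_j}Z_j$, standardized to mean zero and variance one. Here $Z_j\sim N(0,1)$ is independent of $W_j$, which is GIG with parameter $(\lambda_j,\Omega_j,\Omega_j)$, and $|a_j|,|\lambda_j|,\Omega_j,1/\Omega_j\le B$.
\item $\Sigma\succeq0$, the matrix $\Xi=\Sigma+\Lambda\Lambda'$ is nonsingular, and $\beta'\Xi^{-1}\beta\le B$.
\end{enumerate}
\end{Definition}

Taking $q=0$ gives the GHD, including the $t$, Cauchy, skew-$t$ and variance-gamma laws. To obtain a JGHD whose subspace has the orthonormal basis $\Gamma$, with at most $q$ columns, take $\Sigma=b(I-\Gamma\Gamma')$ and $\Gamma'\beta=0$, and let the nonzero columns of $\Lambda$ be multiples of those of $\Gamma$. The family is closed under invertible affine maps. Only shape is restricted, and the compactness of $\mathcal K$ excludes the Gaussian limit.

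\begin{Theorem}\label{t:main}
For every $G\ge1$ and $\eps\in(0,1)$ there are $\eta>0$ and $C$, depending only on $(G,\eps,q,B,\mathcal K)$, and a randomized algorithm with the following property for every $p$. Let $F$ be any mixture of at most $G$ components on $\R^p$, and let $\TV(P,F)\le\eta$. From $Cp^2$ independent observations from $P$, and in at most $Cp^{c_0}$ operations, the algorithm returns a mixture $\hat F$ of at most $G$ components such that
\[
\Pr\{\TV(\hat F,F)\le\eps\}\ge1-\eps .
\]
The exponent $c_0$ is an absolute constant.
\end{Theorem}

The operations counted are specified in Section~\ref{s:comp}. Throughout, ``constant'' and ``bounded'' mean independent of $p$ and of the unknown mixture, and $c,C$ are positive constants that may change from line to line. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Quadratic forms on matrices are identified with symmetric operators. Thus $A\preceq K+\delta$ means $A(H)\le K(H)+\delta\|H\|_F^2$ for all $H$.

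For any $s>0$, we may rewrite \eqref{e:model} using $T=sW$, $\Theta=\Sigma/s$ and $L=[\mu,\ \beta/s,\ \Lambda]$:
\begin{equation}\label{e:scaled}
U:=X/\sqrt T=m+\Theta^{1/2}Z,\qquad m=L\,(1,T,S')'/\sqrt T .
\end{equation}
When $s$ and $1/s$ are bounded, the densities of $T$ lie in an $L^1$-compact set of positive functions. They are therefore tight in $(0,\infty)$ and uniformly integrable, and each fixed interval has mass bounded below. All moments of $S$ are bounded. Given $(W,W_1,\dots,W_q)$, the vector $X$ is Gaussian with covariance at least $c\min(W,W_1,\dots,W_q)\,\Xi$.

We also use two standard Gaussian bounds. If $\|\Theta\|$, $\|H\|_F$ and $\|\Psi^{-1}\|$ are bounded, then
\begin{gather}
\E\{(U'HU-\langle\Theta,H\rangle)^4\mid m\}\le C(1+\|m\|^8),\label{e:hyper}\\
\TV\{N(a,\Psi),N(\hat a,\hat\Psi)\}\le C(\|a-\hat a\|+\|\Psi-\hat\Psi\|_F).\label{e:gtv}
\end{gather}

\subsection{Three Lemmas}
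\begin{Lemma}\label{l:close}
Let a component have $s$, $1/s$, $\|L\|$ and $\|\Xi^{-1}\|$ bounded. For each $\eps>0$ there is a constant $\gamma>0$ such that a second component is within $\eps$ of it in total variation whenever the laws of $T$ (in total variation), the matrices $L$ and $\Theta$ (in Frobenius norm), and the parameters of $S$ all differ by at most $\gamma$.
\end{Lemma}
\begin{proof}
For small $\gamma$, the two vectors $(T,W_1,\dots,W_q)$ can be coupled so that, with probability $1-\eps/2$, they agree and lie in a fixed compact subset of $(0,\infty)^{q+1}$. Apply \eqref{e:gtv} conditionally on them.
\end{proof}

The next lemma is a version of the stability results of Diakonikolas et al.\ (2020). Gaussian averaging is used for a similar purpose by Depersin and Lecu\'e (2022). Let
\[
\cD_\tau=\Big\{w\in[0,1]^n:\ \sum_i(1-w_i)\le\tau n\Big\}.
\]

\begin{Lemma}\label{l:trim}
Let $Y_1,\dots,Y_n$ be independent copies of $Y\in\R^d$, where $\E(u'Y)^4\le K$ for all unit $u$. Put $M=\E YY'$ and $M_w=n^{-1}\sum_iw_iY_iY_i'$. For each $\delta>0$ there is $\tau_0=\tau_0(K,\delta)>0$ such that, for each fixed $\tau>0$, the following hold with probability tending to one as $n/d\to\infty$, uniformly in the law of $Y$:
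\begin{enumerate}
\item[(a)] some $w\in\cD_\tau$ satisfies $M_w\preceq M+\delta I$;
\item[(b)] every $w\in\cD_{\tau_0}$ satisfies $M_w\succeq M-\delta I$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\varphi_b(x)=b(1-e^{-x/b})$, so that $x-x^2/(2b)\le\varphi_b(x)\le\min(x,b)$ for $x\ge0$. Let $\zeta_b$ be the supremum, over $Q\succeq0$ of trace one, of the absolute difference between the sample and population means of $\varphi_b(Y'QY)$. If $v\sim N(0,2Q/b)$, then $\varphi_b(y'Qy)=b\,\E_v(1-\cos v'y)$. Use symmetrization and contraction for $\|v\|\le r$, and Markov's inequality for $\|v\|>r$. This gives
\[
\E\zeta_b\le4br\sqrt{\tr M/n}+4/r^2\qquad(r>0).
\]
Because $\tr M\le d\sqrt K$, it follows that $\zeta_b\to0$ in probability for fixed $b$.

For (b), a unit vector $u$ satisfies $u'M_wu\ge u'Mu-K/(2b)-\zeta_b-b\tau_0$. Take $b=2K/\delta$ and $\tau_0=\delta/(4b)$.

For (a), take $x_0=2(\sqrt K+1)/\tau$ and $b=\max(x_0,x_0^2/\delta)$, and suppose $\zeta_b\le\min(1,\delta/2)$. Given $Q$, let $w_i=\ind\{Y_i'QY_i\le x_0\}$. Since $\varphi_b(x_0)\ge x_0/2$, Markov's inequality for the sample gives $w\in\cD_\tau$. Moreover, $\langle Q,M_w-M\rangle\le\zeta_b+x_0^2/(2b)\le\delta$. The minimax theorem provides a single $w\in\cD_\tau$ that works for all $Q$.
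\end{proof}

The third lemma is where the random scale is exploited. Consider a mixture of at most $k$ components, with proportions $\pi_g\ge\alpha$, such that
\begin{equation}\label{e:near}
\Theta_g=I+\Delta_g,\qquad\tr\Delta_g=0,\qquad s_g,\ 1/s_g,\ \|L_g\|,\ \|\Delta_g\|_F\le R .
\end{equation}
For $l=1,\dots,6k+1$, let $J_l=(500^{-l},500^{1-l}]$. Define a quadratic form on symmetric matrices by
\begin{equation}\label{e:K}
K_l(H)=\sum_g\pi_g\E_g\Big[\ind_{J_l}(T)\big\{(m'Hm+\langle\Delta_g,H\rangle)^2+4m'H\Delta_gHm+2\tr(H\Delta_gH\Delta_g)\big\}\Big].
\end{equation}
The operator in braces has Frobenius norm at most $7(\|m\|^2+R)^2$, so $\|K_l\|_F$ is bounded. The mean and variance formulae for Gaussian quadratic forms give
\begin{equation}\label{e:Kobs}
K_l(H)=\E\big[\ind_{J_l}(T)\{(U'HU)^2-4U'H^2U+2\|H\|_F^2\}\big]\qquad\text{when }\tr H=0 .
\end{equation}
For a subspace $V\subset\R^p$, let $\Sym(V)$ denote the symmetric matrices with range in $V$.

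\begin{Lemma}\label{l:window}
Assume \eqref{e:near}, and let $0<\delta\le1$. Let $\cE$ be a space of symmetric matrices, with orthonormal basis $(E_j)$, such that $K_l\preceq\delta$ on $\cE^\perp$ for every $l$. Let $V$ be spanned by the eigenvectors of $\sum_jE_j^2$ with eigenvalues above $\delta^2$, so that $\dim V\le\delta^{-2}\dim\cE$. Then the columns of each $L_g$ are within $C\delta^{1/4}$ of $V$, and each $\Delta_g$ is within $C\delta^{1/16}$ of $\cE+\Sym(V)$ in Frobenius norm. The constant $C$ does not depend on $\delta$ or $\cE$.
\end{Lemma}
\begin{proof}
We first show that every unit vector $u$ satisfies
\begin{equation}\label{e:pos}
\max_lK_l(uu')\ge c\sum_g\big\{\|L_g'u\|^4+(u'\Delta_gu)^2\big\}.
\end{equation}
Fix $g$. Write $L_g'u=(a,b,e')'$, $d=u'\Delta_gu$, $r=(a^2+\|e\|^2)^{1/2}$ and
\[
x(t)=\E_g\{(u'm)^2\mid T=t\}=\{(a+bt)^2+\|e\|^2\}/t .
\]
For $H=uu'$, the braces in \eqref{e:K} equal $(u'm)^4+6(u'm)^2d+3d^2$. By Jensen's inequality, their conditional mean is at least $x^2+6xd+3d^2$. This is at least $(x^2+d^2)/2$ whenever $x\le|d|/4$ or $x\ge12|d|$.

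Exclude the values of $t$ for which
\[
r/2<|b|t<2r,\qquad\text{or}\qquad|d|/9<r^2/t<48|d|,\qquad\text{or}\qquad|d|/9<b^2t<48|d| .
\]
For any remaining $t$, the value $x(t)$ lies between $1/4$ and $9/4$ times $\max(r^2/t,b^2t)$, and hence $x\le|d|/4$ or $x\ge12|d|$. Each of the three excluded sets is empty or is an interval whose endpoints have ratio at most $432$, so it meets at most two of the $J_l$. Some $J_l$ therefore avoids the excluded sets of all components. On this $J_l$, every component has $x(t)\ge t\|L_g'u\|^2/8$, and $\pi_g\Pr_g(T\in J_l)\ge c$. This proves \eqref{e:pos}.

Now take unit vectors $u\perp V$ and $v$, and put $H=(uv'+vu')/2$. The projection of $H$ on $\cE$ has squared norm $\sum_j(v'E_ju)^2\le\delta^2$, so $K_l(H)\le C\delta$ for all $l$. With $v=u$, \eqref{e:pos} gives
\[
\|L_g'u\|\le C\delta^{1/4},\qquad|u'\Delta_gu|\le C\delta^{1/2},
\]
which proves the claim about $L_g$.

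Next we adapt the Hessian argument of Anderson et al.\ (2024). For general $v$, the braces in \eqref{e:K} equal $2(u'\Delta_gv)^2$ plus terms that each contain a factor $u'm$ or $u'\Delta_gu$. Thus $K_1(H)\ge c\sum_g(u'\Delta_gv)^2-C\delta^{1/4}$. If $\Pi$ is the projection on $V$, it follows that $\|\Delta_g-\Pi\Delta_g\Pi\|\le C\delta^{1/8}$.

Finally, let $H\perp\cE+\Sym(V)$ with $\|H\|_F=1$, so that $\Pi H\Pi=0$. In \eqref{e:K}, replace $m$ by $\Pi m$, and replace $\Delta_g$ by $\Pi\Delta_g\Pi$ everywhere except in $\langle\Delta_g,H\rangle$. The affected terms are Lipschitz in $\Delta_g$ for the operator norm, so $K_1(H)$ changes by at most $C\delta^{1/8}$. After the replacement, the braces equal $\langle\Delta_g,H\rangle^2$. Since $K_1(H)\le\delta$, we obtain $|\langle\Delta_g,H\rangle|\le C\delta^{1/16}$.
\end{proof}

\subsection{Parameter Estimation}
\begin{Definition}
A set $\mathcal A$ \emph{$\rho$-splits} the mixture $\sum_g\pi_gF_g$ if each $F_g(\mathcal A)$ is at most $\rho$ or at least $1-\rho$, and both cases occur.
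\end{Definition}

\begin{Prop}\label{p:dich}
Fix $k$ and $\alpha,\eps,\rho\in(0,1/2)$. There are constants $\eta>0$ and $C$ with the following property. Let $F$ have at most $k$ components, with proportions at least $\alpha$, and let $\TV(P,F)\le\eta$. From $Cp^2$ observations from $P$, one can compute at most $C$ components and at most $C$ sets such that, with probability at least $1-\rho$, either every $F_g$ is within $\eps$ of a listed component in total variation, or a listed set $\rho$-splits $F$.
\end{Prop}

\begin{proof}
The procedure carries out all five steps below and outputs everything they produce. A step that meets a singular matrix or an infeasible program is abandoned. Each step that uses data takes a fresh batch of $n$ observations. ``Likely'' means that the failure probability is at most $\rho/20$, and fewer than twenty such events are used. Constants are chosen as they appear, except that the accuracy $\delta$ of Step~4 is dictated by Step~5. A dimension threshold $p_0$ is chosen next, and $\eta$ and $n/p^2$ last.

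Couple each batch with a sample from $F$, including its latent variables. The expected fraction of indices at which they differ is at most $\eta$. Lemma~\ref{l:trim} is applied to the sample from $F$ and transferred to the data by giving weight zero to these indices, and to any other small fraction that we discard. In (a) this slightly increases $\tau$. In (b) it can only decrease $M_w$, at the cost of a smaller $\tau_0$.

\medskip\noindent\textbf{Step 1: standardization.}
Put $\bar x=(1,x')'$ and
\[
M=\sum_g\{\bar\mu_g\bar\mu_g'+\diag(0,\Xi_g)\},\qquad M_w=\frac1n\sum_iw_i\bar x_i\bar x_i' .
\]
We find $w$ with $cM\preceq M_w\preceq CM$ by combining filtering (Diakonikolas et al., 2016) with a fourth-moment certificate (Kothari et al., 2018).

Call a four-tensor $\cT$ admissible if it is invariant under all permutations of its indices and is positive semidefinite as a quadratic form on matrices. If $0\preceq\Psi\preceq I$, then
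\begin{equation}\label{e:swap}
\cT(\Psi)=\sum\cT_{ijkl}\Psi_{ij}\Psi_{kl}=\sum\cT_{ijkl}\Psi_{ik}\Psi_{jl}\le\tr\cT ,
\end{equation}
because the Kronecker square of $\Psi$ is at most the identity.

Start from $w=(1,\dots,1)$. Put $z_i=M_w^{-1/2}\bar x_i$ and $r_i=\cT(z_iz_i')$, where $\cT$ is admissible, has trace one, and maximizes $n^{-1}\sum_iw_ir_i$ to within a factor of two. Stop if this value is at most $2C_1$, where $C_1$ is defined below. Otherwise multiply each $w_i$ by $1-r_i/\max_{j:w_j>0}r_j$ and repeat. Each round sets a weight to zero, so there are at most $n$ rounds.

For the analysis, let $\xi=M^{-1/2}\bar X$. Given $g$, $W$ and $S$, this vector is Gaussian, with mean of norm at most $C(1+W+\|S\|)$ and covariance $W\bar\Sigma_g$, where $\bar\Sigma_g\preceq I$. When $1\le W\le2$, condition~3 of Definition~\ref{d:comp} gives
\[
\E_g\{(a+v'X)^2\mid W\}\ge(a+v'\mu_g+Wv'\beta_g)^2+v'\Xi_gv\ge c\{(a+v'\mu_g)^2+v'\Xi_gv\}.
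\]
Apply Lemma~\ref{l:trim}(b) to $\ind\{1\le W\le2\}\xi$. For some $c_1>0$ and $\tau_1\in(0,1/4)$, it is likely that $M_w\succeq c_1M$ for all $w\in\cD_{2\tau_1}$.

Choose $b$ with $\Pr(W>b)\le\tau_1/4$, discard the indices with $W>b$, and apply Lemma~\ref{l:trim}(a) to $\ind\{W\le b\}(\xi\xi'-W\bar\Sigma_g)$. Its moment condition follows from \eqref{e:hyper}. Together with \eqref{e:swap}, this makes it likely that some $w^*\in\cD_{\tau_1}$ satisfies
\[
\frac1n\sum_iw_i^*\,\cT(\xi_i\xi_i')\le C\tr\cT\qquad\text{for every admissible }\cT .
\]
While $w\in\cD_{2\tau_1}$, the linear map taking $\xi_i$ to $z_i$ has norm at most $c_1^{-1/2}$. Hence $n^{-1}\sum_iw_i^*r_i\le C/c_1^2=:C_1$. Each round therefore preserves the inequality
\[
\sum_i(1-w_i)\ge2\sum_iw_i^*(1-w_i).
\]
This inequality in turn implies $\sum_i(1-w_i)\le2\sum_i(1-w_i^*)\le2\tau_1n$. By induction, $M_w\succeq c_1M$ throughout.

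At termination, the admissibility of $u^{\otimes4}$ gives $n^{-1}\sum_iw_i(f'\bar x_i)^4\le4C_1(f'M_wf)^2$ for every $f$. Put $\tau_2=1/(16C_1)$. Truncating $W$ at a suitable level and applying Lemma~\ref{l:trim}(a) to the truncated $\xi$, it is likely that some $w^\circ\in\cD_{\tau_2}$ has $M_{w^\circ}\preceq CM$. By the Cauchy--Schwarz inequality,
\[
f'M_wf\le f'M_{w^\circ}f+\frac1n\sum_i(1-w_i^\circ)w_i(f'\bar x_i)^2\le Cf'Mf+\tfrac12f'M_wf ,
\]
so $M_w\preceq CM$. Centre and scale by the $w$-weighted mean and covariance. In the new coordinates, for every $a\in\R$ and unit $v$,
\begin{equation}\label{e:white}
\|\mu_g\|,\ \|\beta_g\|,\ \|\Xi_g\|\le C,\qquad\sum_g\{(v'\mu_g-a)^2+v'\Xi_gv\}\ge c .
\end{equation}

\medskip\noindent\textbf{Step 2: thin directions.}
We claim that there is a constant $\kappa>0$, and for each unit $v$ a bounded list of slabs $\{x:|v'x-a|\le r\}$, such that one of these slabs $\rho$-splits $F$ whenever $v'\Xi_hv\le3\kappa$ for some $h$.

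Put $\sigma_g=(v'\Xi_gv)^{1/2}$ and $\ell_g=|v'\mu_g-a|+\sigma_g$. The variables $v'(X-\mu_g)/\sigma_g$ are uniformly tight. For a small constant $\theta$, we have
\[
\Pr\nolimits_g\{\theta\ell_g<|v'X-a|<\ell_g/\theta\}\ge1-\rho .
\]
Indeed, tightness gives the upper bound, and also the lower bound when $\sigma_g\le\sqrt\theta\,\ell_g$. When $\sigma_g>\sqrt\theta\,\ell_g$, the lower bound follows from conditional normality.

Let $a$ range over a bounded grid of mesh $\sqrt\kappa$, and let $r=3\sqrt\kappa\,\theta^{-2j-1}$ for $j=0,\dots,k$. At the grid point nearest $v'\mu_h$ we have $\ell_h\le3\sqrt\kappa$. By \eqref{e:white}, $\max_g\ell_g\ge3\sqrt\kappa\,\theta^{-2k-2}$ if $\kappa$ is small. One of the $k+1$ disjoint intervals $(\theta r,r/\theta)$ contains no $\ell_g$, and the corresponding slab $\rho$-splits $F$.

\medskip\noindent\textbf{Step 3: comparing scale matrices.}
Steps 3 and 4 are used only when $p\ge p_0$. Put $s_g=\tr\Sigma_g/p$. List the slabs of Step~2 for a random coordinate vector $v$. If some $s_h\le\kappa\rho/20$, then $\tr\Xi_h\le p\kappa\rho/10$ for large $p$. It is then likely that $v'\Xi_hv\le3\kappa$, and we are done. We may therefore assume that $s_g$, $1/s_g$ and $\|\Theta_g\|$ are bounded. Let
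\[
D=\max_{g,h}\|\Theta_g-\Theta_h\|_F,\qquad Y(x)=p\,xx'/\|x\|^2 .
\]
Under $F_g$, for symmetric $H$ with $\|H\|_F=1$,
\[
\langle Y-\Theta_g,H\rangle=\frac p{\|U\|^2}\,U'H_1U,\qquad H_1=H-\frac{\langle\Theta_g,H\rangle}pI .
\]
Here $\langle\Theta_g,H_1\rangle=0$ and $\|H_1\|_F\le C$. By \eqref{e:hyper},
\begin{equation}\label{e:Y}
\E_g\big[\ind\{1/b\le W\le b,\ \|U\|^2\ge p/2\}\,\langle Y-\Theta_g,H\rangle^4\big]\le C(b).
\end{equation}
The event in \eqref{e:Y} has probability as close to one as we wish when $b$, and then $p$, is large.

Take $\tau=\alpha/20$, and let $g_i$ be the label of observation $i$. It is likely that each label occurs at least $\alpha n/2$ times. By Lemma~\ref{l:trim}(a), it is also likely that some $w^*\in\cD_\tau$ satisfies $n^{-1}\sum_iw_i^*\langle Y_i-\Theta_{g_i},H\rangle^2\le C\|H\|_F^2$ for all $H$. Define
\[
\Phi_w(H)=\frac1{n^2}\sum_{i,j}(w_i+w_j-1)_+\langle Y_i-Y_j,H\rangle^2 .
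\]
For an integer $d$, the sum of the $d$ largest eigenvalues of $\Phi_w$ is convex in $w$. At $w^*$ it is at most $C(d+D^2)$, because $(w_i^*+w_j^*-1)_+\le w_i^*w_j^*$. Minimize it over $\cD_\tau$, to within one.

For the resulting $w$, let $\mathcal I=\{i:w_i\ge3/4\}$, let $\bar Y$ be the mean of the $Y_i$ over $\mathcal I$, and let $\Pi$ project on the $d$ leading eigenvectors of $\Phi_w$. The set $\mathcal I$ omits at most $4\tau n$ indices, so its members with label $g$ carry $w^*$-weight at least $\alpha n/4$. Consequently, for $\|H\|_F=1$,
\[
\frac\alpha4\langle\Theta_g-\bar Y,H\rangle^2\le\frac2n\sum_{i\in\mathcal I}\langle Y_i-\bar Y,H\rangle^2+C\le4\Phi_w(H)+C .
\]
With $C$ independent of $d$, this gives
\begin{equation}\label{e:centre}
\|\Theta_g-\bar Y\|_F^2\le C(d+D^2),\qquad\|(I-\Pi)(\Theta_g-\bar Y)\|_F^2\le C(1+D^2/d).
\end{equation}
Fix $d$ so large that the points $\Pi\Theta_g$ have diameter at least $3D/4-C$. By \eqref{e:Y}, there is a constant $r$ such that $\|\Pi(Y-\Theta_g)\|_F\le r$ with $F_g$-probability at least $1-\rho/40$. Draw one more observation $x_0$, and list the sets
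\[
\{x:\ \|\Pi Y(x)-\Pi Y(x_0)\|_F\le3jr\},\qquad j=1,\dots,k+1 .
\]
It is likely that one of the distances $\|\Pi\Theta_g-\Pi Y(x_0)\|_F$ is at most $r$. If $D$ exceeds a suitable constant, another of them exceeds $(3k+4)r$. Some interval $[3jr-r,3jr+r]$ contains none of these distances, and the corresponding set $\rho$-splits $F$.

We may now assume that $D$ is bounded. By \eqref{e:white}, the matrix $\Psi_0=\sum_g(\mu_g\mu_g'+\Xi_g)/\sum_gs_g$ has its eigenvalues in a known interval $[c,C]$. It is within bounded Frobenius distance of every $\Theta_g$ and, by \eqref{e:centre}, of $\bar Y$. Obtain $\Psi$ by clipping the eigenvalues of $\bar Y$ to that interval. Clipping is a projection on a convex set, so $\|\Psi-\Theta_g\|_F\le C$. Transform the data by $\Psi^{-1/2}$ and again put $s_g=\tr\Sigma_g/p$. This multiplies $s_g$ by $1+O(p^{-1/2})$, and \eqref{e:near} now holds for a constant $R$.

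\medskip\noindent\textbf{Step 4: fourth moments at a given scale.}
Fix $\delta\in(0,1)$ and a window $J=J_l$, and write $K=K_l$. Put $\hat T_i=\|x_i\|^2/p$ and $y_i=x_i/\hat T_i^{1/2}$. For symmetric $H$ of trace zero, define
\begin{gather*}
A_w(H)=\frac1n\sum_iw_i\ind_J(\hat T_i)(y_i'Hy_i)^2,\qquad M_w=\frac1n\sum_iw_i\ind_J(\hat T_i)y_iy_i',\\
\hat\nu=\frac1n\sum_i\ind_J(\hat T_i),\qquad K_w(H)=A_w(H)-4\tr(M_wH^2)+2\hat\nu\|H\|_F^2 .
\end{gather*}
Let $A$, $M$ and $\nu$ be the unweighted population versions, with $(T,U)$ in place of $(\hat T,y)$. By \eqref{e:Kobs}, they combine in the same way to give $K$.

By \eqref{e:hyper} and \eqref{e:near}, Lemma~\ref{l:trim} applies to $\ind_J(T)U$ and to the trace-free part of $\ind_J(T)UU'$. Also, $\hat T/T=\|U\|^2/p\to1$ in probability as $p\to\infty$, uniformly under \eqref{e:near}, and the densities of $T$ are uniformly integrable. After discarding an arbitrarily small fraction of indices, we therefore have $\ind_J(\hat T_i)=\ind_J(T_i)$, and $y_i$ equals $U_i$ times a factor arbitrarily close to one. Hence, for some $\tau\le\delta^2$, the following is likely to hold for all windows at once:
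\begin{equation}\label{e:two}
\begin{aligned}
&|\hat\nu-\nu|\le\delta,\\
&A_w\succeq A-\delta\ \text{ and }\ M_w\succeq M-\delta I&&\text{for every }w\in\cD_\tau,\\
&A_{w^*}\preceq A+\delta\ \text{ and }\ M_{w^*}\preceq M+\delta I&&\text{for some }w^*\in\cD_\tau .
\end{aligned}
\end{equation}
For the last line, take the coordinatewise minimum of the two weight vectors supplied by Lemma~\ref{l:trim}(a).

Let $C_0$, independent of $\delta$, bound $\|K\|_F+\|A\|+2$. Find $w$ and a quadratic form $N$ satisfying the convex constraints
\[
w\in\cD_\tau,\qquad\|N\|_F\le C_0,\qquad A_w\preceq C_0,\qquad K_w\preceq N+8\delta .
\]
By \eqref{e:two}, the pair $(w^*,K)$ is feasible. For a unit vector $u$, the trace-free matrix $H=uu'-I/p$ has $(u'y_i)^2=1+y_i'Hy_i$. By the Cauchy--Schwarz inequality, any solution thus satisfies
\[
u'M_wu\le u'M_{w^*}u+\tau+\sqrt{\tau C_0}\le u'Mu+C\delta .
\]
Together with \eqref{e:two}, this gives $K\preceq K_w+C\delta\preceq N+C\delta$.

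At most $C_0^2/\delta^2$ eigenvalues of $N$ exceed $\delta$. Let $\cE$ be spanned by $I$ and by the corresponding eigenvectors from all the windows. Then $K_l\preceq C\delta$ on $\cE^\perp$ for every $l$. Lemma~\ref{l:window} supplies spaces $V$ and $\cE+\Sym(V)$ of bounded dimension. They contain the columns of $L_g$ and the matrices $\Delta_g$, respectively, up to an error $C\delta^{1/16}$.

\medskip\noindent\textbf{Step 5: candidates.}
Take finite nets for $s$, for the parameters of $W$ and $S$, and for $(L,\Delta)$ in bounded subsets of the spaces just found. Project each candidate $I+\Delta$ on the positive semidefinite cone, and return to the coordinates of Step~1. If $p<p_0$, take $s=1$ and use a net for the whole parameter set allowed by \eqref{e:white}. In either case, for any prescribed $\gamma$, a small $\delta$ and fine nets give a bounded list that contains a $\gamma$-approximation to the parameters of every $F_g$. For small $\gamma$, this approximation has $\|\hat\Xi-\Xi_g\|\le\kappa/2$.

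For each candidate, list the slabs of Step~2 for an eigenvector belonging to the least eigenvalue of $\hat\Xi$. If some $\Xi_h$ has an eigenvalue below $\kappa$, one of these slabs $\rho$-splits $F$. Otherwise every $\Xi_g\succeq\kappa I$. Discard the candidates with singular $\hat\Xi$, shrink $\hat\beta$ where needed to meet Definition~\ref{d:comp}, and list the resulting components. For the approximating candidates, the shrinkage tends to zero with $\gamma$. By Lemma~\ref{l:close}, every $F_g$ is then within $\eps$ of a listed component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first prove by induction on $k$ that, for all $\alpha$ and $\eps$, there is a tolerance $\eta_k(\alpha,\eps)\in(0,1)$ with the following property. If $P$ is within this tolerance of a mixture of at most $k$ components with proportions at least $\alpha$, then $O(p^2)$ observations yield a bounded list that, with probability $1-\eps$, approximates every component to within $\eps$.

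For $k=1$ this is Proposition~\ref{p:dich}, since a single component cannot be split. For $k>1$, put $\eta'=\eta_{k-1}(\alpha,\eps/4)$, and apply Proposition~\ref{p:dich} with $\rho\le\min(\eps/4,\alpha\eta'/10)$ and $\eta\le\rho$. Suppose that $\mathcal A$ is a $\rho$-splitting set. Then $\mathcal A$ and its complement each have $P$-probability at least $\alpha/2$. The two conditional laws of $P$ are within $(2\eta+\rho)/\alpha\le\eta'$ of the corresponding submixtures. Apply the inductive procedure to both sides of every listed set, using fresh observations, and pool all the lists. This completes the induction.

To remove the bound on the proportions, define
\[
\alpha_0=\eps/(2G),\qquad\alpha_{j+1}=\min\{\alpha_j/2,\ \eta_G(\alpha_j,\eps)/(2G)\}.
\]
For some $j\le G$, no $\pi_g$ lies in $[\alpha_{j+1},\alpha_j)$. Deleting the components with $\pi_g<\alpha_j$ then changes $F$ by at most $\eta_G(\alpha_j,\eps)/2$. Take $\eta$ smaller than $\eps$ and than half of each of these tolerances. Run the procedure for $j=0,\dots,G$, and pool the lists. Form all mixtures of at most $G$ listed components, with proportions on a fine grid. There are boundedly many, and with probability $1-\eps$ one is within $3\eps$ of $F$.

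It remains to select one. We use the minimum distance estimate (Devroye and Lugosi, 2001, Chapter~6). Given $N$ densities that can be evaluated and sampled, it uses $O(\eps^{-2}\log(N/\eps))$ fresh observations and simulated draws per density. With probability $1-\eps$, it returns a density whose distance from $P$ is at most three times the least such distance, plus $\eps$. Section~\ref{s:comp} gives surrogates, within $\eps$ of the candidates, to which this can be applied. The selected candidate is within an absolute multiple of $\eps$ of $F$, and rescaling $\eps$ finishes the proof.
\end{proof}

\subsection{Model Identifiability}
For clustering, closeness of mixtures must imply closeness of components, uniformly in $p$. Identifiability in a fixed dimension, as studied by Browne and McNicholas (2015), does not give this uniformity.

\begin{Prop}\label{p:ident}
Let $q=0$. For every $k$ and $\alpha>0$ there are $c>0$ and $p_1$ with the following property. If $p\ge p_1$ and the components $F_1,\dots,F_k$ are pairwise at least $\alpha$ apart in total variation, then their densities satisfy $\|\sum_g\omega_gf_g\|_1\ge c\sum_g|\omega_g|$ for all real $\omega_1,\dots,\omega_k$.
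\end{Prop}
\begin{proof}
The case $k=1$ is trivial. Let $c'\le1$ work for fewer than $k$ components, and put $\rho=c'/4$. If some set $\rho$-splits the components, integrating over it and over its complement gives the claim with $c=c'-2\rho$. Otherwise, apply the proof of Proposition~\ref{p:dich} to the equally weighted mixture, with $P=F$. It shows that, after an affine change of coordinates, \eqref{e:near} holds and every $\|\Xi_g^{-1}\|$ is bounded.

Suppose that the claim fails along a sequence of such configurations, with $p\to\infty$, $\sum_g|\omega_g|=1$ and $\|\sum_g\omega_gf_g\|_1\to0$. Pass to subsequences so that all bounded scalars under discussion converge. In particular, the law of $T$ in component $g$ converges to a GIG density $h_g$.

Choose unit vectors $u$ such that $(L_g-L_h)'u$ and $u'(\Delta_g-\Delta_h)u$ have nonzero limits whenever $\|L_g-L_h\|$ and $\|\Delta_g-\Delta_h\|$, respectively, do. To find them, restrict to the space of bounded dimension spanned by the leading singular vectors of these differences, pass to the limit, and take a generic vector.

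Also choose trace-free $H$, with $\|H\|_F=1$ and $\|H\|\to0$, such that $\langle\Delta_g-\Delta_h,H\rangle$ has a nonzero limit whenever $\Delta_g-\Delta_h$ tends to zero in operator norm but not in Frobenius norm. A normalized generic combination of these differences works. If there are none, any trace-free $H$ with the stated norms will do.

Let $(a_g,b_g)$, $d_g$ and $e_g$ be the limits of $u'L_g$, $u'\Delta_gu$ and $\langle\Delta_g,H\rangle$. By Lemma~\ref{l:close} and the assumed separation, the tuples $(h_g,a_g,b_g,d_g,e_g)$ are distinct.

Because $\|H\|\to0$, the form $U'HU$ is asymptotically $N(e_g,2)$ under $F_g$. It is asymptotically independent of $(T,u'U)$, since deleting $m$ and one coordinate of $Z$, in any orthonormal basis, changes it negligibly. Thus, with $\hat T=\|X\|^2/p$, the statistic $(\hat T,u'X,X'HX/\hat T)$ converges in law. The limits must satisfy
\[
\sum_g\omega_g\,h_g(t)\ N\{a_g+tb_g,\ t(1+d_g)\}\otimes N(e_g,2)=0\qquad(t>0).
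\]
For all but finitely many $t$, distinct quadruples $(a_g,b_g,d_g,e_g)$ give distinct Gaussian laws, and these are linearly independent (Yakowitz and Spragins, 1968). Hence $\sum\omega_gh_g=0$ within each class of equal quadruples.

Distinct GIG densities are also linearly independent. To see this, take a nontrivial combination and consider its terms with the least $\psi$. One of them dominates as $t\to0$, so their sum is not identically zero. That sum is $e^{-\psi t/2}$ times a convergent series in decreasing powers of $t$, so the other terms cannot cancel it as $t\to\infty$. Therefore every $\omega_g$ tends to zero, a contradiction.
\end{proof}

\begin{Theorem}\label{t:cluster}
Let $q=0$, and fix $G$, $\alpha$ and $\eps$. There are constants $p_1$ and $\eps'>0$ with the following property. Let $p\ge p_1$, and let $F$ have exactly $G$ components, with proportions and pairwise total variation distances at least $\alpha$. Then the estimate of Theorem~\ref{t:main} at accuracy $\eps'$ satisfies, with probability at least $1-\eps$ and after relabelling,
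\[
\sum_g\|\hat\pi_g\hat f_g-\pi_gf_g\|_1\le\eps .
\]
On this event, the misclassification rate under $F$ of its maximum a posteriori rule exceeds that of the Bayes rule by at most $\eps$.
\end{Theorem}
\begin{proof}
Otherwise there is a sequence of pairs $(F,\hat F)$, with $p\to\infty$ and $\TV(F,\hat F)\to0$, for which no relabelling works. Pass to a subsequence on which all proportions and pairwise distances converge, and merge the components whose distance tends to zero. By Proposition~\ref{p:ident}, each class has the same limiting weight in $F$ as in $\hat F$. The $G$ true components lie in different classes, so each of these classes contains exactly one fitted component. This is a contradiction. Finally, the excess risk of a plug-in rule is at most the displayed sum.
\end{proof}

The number $\alpha$ may be arbitrarily small, so the clusters may overlap heavily.

\subsection{Computational Aspects}\label{s:comp}
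Because the parameters are unbounded, we count operations on real numbers. Elementary functions and uniform or Gaussian random numbers have unit cost, and an eigendecomposition has cubic cost.

The convex programs in Steps 1, 3 and 4 have $O(n+p^4)$ variables. In Step~1, the optimum is at least $(p+1)^{-2}$ once the objective tensor is scaled to trace one. In Steps 3 and 4, the data are normalized to have norm at most $p$, and there is constant slack. Inverse polynomial accuracy therefore suffices, and the ellipsoid method attains it in time polynomial in $n$ and $p$, with an absolute exponent. The recursion makes a bounded number of calls.

For the final selection, consider a candidate component in coordinates where $\Xi=I$. Truncate $W$ and the $W_j$ to a compact subinterval of $(0,\infty)$. Round $W$ to a grid of mesh $\gamma/\sqrt p$, and each $W_j$ to a grid of mesh $\gamma$. Since $\|\Sigma\|_F\le\sqrt p$, \eqref{e:gtv} shows that, for a small constant $\gamma$, the result is within $\eps$ of the candidate. It is a mixture of $O(\sqrt p)$ Gaussian laws, which can be evaluated and sampled directly. This establishes the operation count in Theorem~\ref{t:main}.

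\section{Sample Size in Two Special Cases}\label{s:special}
\subsection{A Single GHD}
The usual packing argument for covariance matrices (see Ashtiani et al., 2020) shows that the order $p^2$ cannot be improved.

\begin{Prop}
For large $p$, any estimator that has total variation error below $1/4$ with probability at least $1/2$, for every single component with $q=0$, needs at least $cp^2$ observations.
\end{Prop}
\begin{proof}
Fix the law of $W$, and take $\mu=\beta=0$ and $\Sigma=I+\Delta$, where $\Delta$ is symmetric with zero diagonal and off-diagonal entries $\pm20/p$. For large $p$, at least half of these matrices have $\|\Delta\|\le1/2$. A greedy packing selects $e^{cp^2}$ of them that differ pairwise in at least a quarter of the off-diagonal entries.

For two selected matrices, the difference $H$ has $\|H\|_F^2\ge200$. Under the two laws, $X'HX/W$ has mean $\pm\|H\|_F^2/2$ and variance at most $9\|H\|_F^2/2$. By Chebyshev's inequality, the sign of $X'HX$ shows that the laws are more than $1/2$ apart in total variation. Conditioning on $W$ bounds the Kullback--Leibler divergence of each law from the law with $\Delta=0$ by $\|\Delta\|_F^2\le400$. Fano's inequality completes the proof.
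\end{proof}

\subsection{A Mixture of JGHDs}
A JGHD with a subspace of bounded dimension has $O(p)$ parameters. The next result attains this sample size. It does not require the variance inside a subspace to exceed the noise variance.

\begin{Prop}
Suppose that the components in Theorem~\ref{t:main} are JGHDs with $\|\mu_g\|\le B$, and with scale parameters $\phi_{jg}$ and $b_g$ in $[1/B,B]$. Then the theorem holds with $Cp$ observations, and $\hat F$ can be taken to be a mixture of JGHDs.
\end{Prop}
\begin{proof}
As in the proof of Theorem~\ref{t:main}, it suffices to produce a bounded list when all $\pi_g\ge\alpha$. For bounded $p$ a net does this, so let $p$ be large. Take $s_g=b_g$, so that $\Theta_g=I-\Gamma_g\Gamma_g'$ and $\Lambda_g\Lambda_g'\succeq c_2\Gamma_g\Gamma_g'$ for a constant $c_2>0$. Use the notation of Step~4 with the window $J=(c_2/4,c_2/2]$. Then
\[
M-\nu I=\sum_g\pi_g\E_g\Big[\ind_J(T)\Big\{\frac{(\mu_g+W\beta_g)(\mu_g+W\beta_g)'+\Lambda_g\Lambda_g'}T-\Gamma_g\Gamma_g'\Big\}\Big]\succeq c\sum_gL_gL_g' .
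\]
The inequality holds because $\Gamma_g\Gamma_g'\preceq\Lambda_g\Lambda_g'/(2T)$ on $J$, and because the first and last thirds of $J$ have mass bounded below. Moreover, $\|M-\nu I\|_F\le C_0$ for a constant $C_0$.

The statements about $M_w$ and $\hat\nu$ in \eqref{e:two} use Lemma~\ref{l:trim} only in dimension $p$, so they need only $Cp$ observations. Find $w\in\cD_\tau$ and a symmetric matrix $N$ with $\|N\|_F\le C_0$ and $M_w\preceq N+(\hat\nu+3\delta)I$. The pair $(w^*,M-\nu I)$ is feasible, and any solution has $M-\nu I\preceq N+5\delta I$.

Let $V$ be spanned by the eigenvectors of $N$ with eigenvalues above $\delta$. Its dimension is at most $C_0^2/\delta^2$, and the columns of $L_g$ and $\Gamma_g$ are within $C\sqrt\delta$ of it. Projecting them on $V$ and restoring orthogonality changes $L_g$ and $\Theta_g$ by $O(\sqrt\delta)$ in Frobenius norm. By Lemma~\ref{l:close}, a net of the JGHDs whose subspace, location and skewness lie in $V$ is the required list.
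\end{proof}

\section{Conclusion}
Mixtures of GHDs were shown to be learnable in polynomial time from a sample whose size has the same order in $p$ as the number of parameters, with a time exponent that does not depend on the number of components. The same holds for mixtures of JGHDs with bounded parameters. The random scale, introduced to model heavy tails, is what makes this possible. It varies the size of the means relative to the noise, so fourth moments cannot cancel at every scale.

Several questions remain. The procedure establishes what is possible, but its constants make it impractical, and no guarantee is given here for the ECM algorithm. The best dependence on $G$ and $\eps$ is open, as is the growth of the constants when $W$ approaches a point mass. Theorem~\ref{t:cluster} is proved only for $q=0$ and large $p$. It would also be of interest to let the standardized skewness, or the subspace dimension $q$, grow with $p$.

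\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K. and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

Ashtiani, H., Ben-David, S., Harvey, N. J. A., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{Journal of the ACM} 67.

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. \emph{STOC}.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. \emph{FOCS}.

Bouveyron, C., Girard, S. and Schmid, C. (2007). High-dimensional data clustering. \emph{Computational Statistics and Data Analysis} 52.

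Browne, R. P. and McNicholas, P. D. (2015). A mixture of generalized hyperbolic distributions. \emph{Canadian Journal of Statistics} 43.

Brubaker, S. C. and Vempala, S. S. (2008). Isotropic PCA and affine-invariant clustering. \emph{FOCS}.

Depersin, J. and Lecu\'e, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics} 50.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.

Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

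Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics} 51.

He, H. and Cheng, G. (2026). Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.

Kalavasis, A., Kothari, P. K., Li, S. and Zampetakis, M. (2026). Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}.

Peel, D. and McLachlan, G. J. (2000). Robust mixture modelling using the $t$ distribution. \emph{Statistics and Computing} 10.

Tan, Y. S. and Vershynin, R. (2018). Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. \emph{COLT}.

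Tang, Y., Browne, R. P. and McNicholas, P. D. (2017). Flexible clustering for high-dimensional data via mixtures of joint generalized hyperbolic models. arXiv:1705.03130.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 39.
\par}

\end{document}
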